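# Sign consistency at the sharp threshold in high-dimensional linear mixed models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear mixed models with more regressors than observations are a standard tool in genetics, where the regressors are strongly correlated with one another and with the random part of the model. Existing guarantees for selecting the fixed effects in polynomial time restrict this correlation by an irrepresentable or eigenvalue condition.

We introduce a polynomial-time method, built from weighted ridge and least squares problems, that needs no such condition. The design matrices and the set of relevant variables are arbitrary, provided that the nonzero effects are slightly random. With $s$ relevant variables among $p$, the method is sign consistent once the effects exceed $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors by a diverging margin. The standard errors are those of generalised least squares in the least favourable model with roughly $s^2$ regressors, and the leading constant cannot be improved. The method also gives confidence intervals that are asymptotically valid for every design. Under a replication condition, these results remain true when the variance components are unknown.

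## 1 Introduction

This paper concerns the selection of fixed effects in a high-dimensional linear mixed model (LMM). Penalised likelihood leads to non-convex problems [2]. Jakubík [1] proposed convex alternatives, which combine an $\ell_1$ penalty on the fixed effects with a weighted ridge penalty on the random effects. He proved sign consistency for fixed $p$ under a version of the irrepresentable condition [3], and chose the weights by a heuristic. Methods based on a proxy covariance matrix allow $p$ to grow, but assume well-conditioned regressors [4, 5].

One would like to select every effect that is large compared with its standard error, whatever the correlations. The obstacle is computational. Sparse regression with an arbitrary design and arbitrary coefficients is hard under standard complexity assumptions [6, 7, 8]. The closest positive result is due to Chandrasekaran, Meka and Stavropoulos [9]. It allows any design, takes the support uniformly at random, and bounds the prediction error.

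We keep both the design and the support arbitrary. In the spirit of smoothed analysis [10], we ask instead that the nonzero effects be slightly random. A relative perturbation of one per cent is enough. Let $1/\omega_j$ be the largest standard error that generalised least squares gives to $\beta_j$ in a model with at most $N$ other regressors, where $N$ is somewhat larger than $s^2$. We prove that a polynomial-time method is sign consistent if

$$\min_{j:\,\beta_j\ne0}|\beta_j|\,\omega_j-\sqrt{2\log p}-\sqrt{2\log s}\ \longrightarrow\ \infty. \tag{1}$$

This is the threshold known for orthogonal designs [11]. No restricted eigenvalue or condition number appears in it.

Section 2 describes the method and Section 3 proves sign consistency. Section 4 selects the weights when the variance components are unknown. Section 5 shows that the threshold is sharp and compares the result with earlier work. Section 6 discusses the case $q>n$, and Section 7 concludes.

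## 2 Variable selection

The model is

$$Y=X\beta+Zu+\varepsilon,$$

where

- $X$ is a fixed $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$, and $p\ge2$,
- $\beta$ has a fixed unknown support $S^0$ of size $s\ge1$,
- $Z$ is a fixed $n\times q$ matrix, with no restriction on $q$,
- $u\sim\mathcal N(0,D)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma^2>0$.

Write $V=ZDZ^{\mathsf T}+\sigma^2I$ and $\|x\|_V^2=x^{\mathsf T}V^{-1}x$. We make two assumptions.

**(A1)** The vector $\beta$ is independent of $(u,\varepsilon)$. For each $j\in S^0$, the conditional law of $\beta_j$ given the other effects has a density $f_j$ with $|b|f_j(b)\le\phi$, where $\phi\ge1$.

**(A2)** We know numbers $\bar s\ge\phi s$ and $A\ge1$ such that $|\beta_j|\,\|x_j\|_V\le A$ for all $j$.

For example, take arbitrary nonzero numbers and multiply them by independent uniform variables on $[1-\alpha,1+\alpha]$, with $0<\alpha\le1$. Then (A1) holds with $\phi=1/\alpha$. Independent centred normal effects with arbitrary variances also qualify, after truncation far in the tails. The bound $A$ enters the guarantees only through its logarithm.

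Fix an integer $r\ge1$ and put

$$J=\lceil\log_2(pA)\rceil,\qquad \tau=24J,\qquad K=240J^2,$$

$$L=\bar sK^{r+4},\qquad M=p^{1/r}L,\qquad N=\lceil L^2+M\rceil .$$

If $A\le p^{O(1)}$, the choice $r=\lceil\sqrt{\log p}\,\rceil$ gives $M=\bar s\,p^{o(1)}$ and $N=\bar s^2p^{o(1)}$. Define

$$\omega_j=\min\{\|x_j-Xb\|_V:\ b_j=0,\ \|b\|_0\le N\}.$$

Throughout, $C$ denotes absolute constants. The projection onto the span of the columns indexed by $T$, in the design currently in use, is $P_T$, and $P_T^\perp=I-P_T$.

The method has two parts. Screening finds a small set of columns whose span is close to the relevant columns. Testing then corrects each coefficient for the variables that were left out.

### 2.1 Screening

The input is a response $y$ and a design whose columns we rescale to length one. In this subsection and in Lemmas 2–4, $X$ denotes the rescaled design.

We give each regressor its own ridge weight $d_k\in[0,\infty]$. Then

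$$\min_b\Big[\|y-Xb\|^2+\sum_kb_k^2/d_k\Big]=y^{\mathsf T}Qy,\qquad Q=\Big(I+\sum_kd_kx_kx_k^{\mathsf T}\Big)^{-1},$$

with the extreme weights understood as limits. A finite weight treats $x_k$ as a random effect, and an infinite weight treats it as a fixed effect. Put $\ell_k=x_k^{\mathsf T}Qx_k$, and $v_k=Qx_k/\sqrt{\ell_k}$ when $\ell_k>0$. We use three facts.

- **(Q1)** We have $0\preceq Q\preceq I$, and $Q$ decreases in each weight. If $\ell_k>0$, setting $d_k=\infty$ replaces $Q$ by $Q-v_kv_k^{\mathsf T}$ and makes $\ell_k=0$.
- **(Q2)** We have $\sum_{k:d_k<\infty}d_kQx_kx_k^{\mathsf T}Q\preceq Q$. Hence $d_k\ell_k\le1$ for finite $d_k$, and $\sum_{k:d_k<\infty}d_k\langle v_i,x_k\rangle^2\le1$.
- **(Q3)** For finite $d_k$, we have $Q=(1-d_k\ell_k)\,Q|_{d_k=0}+d_k\ell_k\,Q|_{d_k=\infty}$.

The first and third follow from the Sherman–Morrison formula. The second follows from $QQ^{-1}Q=Q$ and passage to the limit.

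Each column also has a *quota* $h_k$. We start with $d_k=h_k=1/p$, and call $k$ *open* while $d_k<A^2$. The quantities $Q,\ell_k,v_k$ are updated whenever a weight changes. Let $\eta_t=2^{J-t}$ and $B=K^2p^{1/r}$. Stage $t=1,\dots,J$ has three steps.

**(a)** While some open $k$ has $d_k\ell_k<h_k$, double $d_k$ for the smallest such $k$. Let $O_t$ be the resulting set of open columns, and let $\ell_k^\circ$ be the resulting values of $\ell_k$.

**(b)** Give each pair $(k,\pm)$ with $\ell_k>0$ the score $\pm\langle v_k,y\rangle/\eta_t$, and give the option *stop* the score $\tau$. Draw one option with probability proportional to the exponential of its score. If it is $(k,\pm)$, *select* $k$ by setting $d_k=\infty$, and repeat this step. Otherwise go to (c).

**(c)** For $k\in O_t$, put $\rho_k=1-\ell_k/\ell_k^\circ$ and multiply $h_k$ by $1+B\rho_k$.

After stage $J$, we round the finite weights one at a time. The weight $d_k$ becomes $\infty$ with probability equal to the current value of $d_k\ell_k$, and $0$ otherwise. The output is $T=\{k:d_k=\infty\}$.

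Several ingredients are familiar. Separate variances for the regressors are used in sparse Bayesian learning [12]. Step (a) is a regularised form of Forster's scaling [13], step (b) is the exponential mechanism [14], and step (c) resembles Clarkson's reweighting [15]. The rounding is determinantal sampling [16].

### 2.2 Testing

Let $U$ be a fixed positive definite working covariance matrix with

$$\|U^{-1/2}VU^{-1/2}-I\|_{\rm op}\le\epsilon:=M^{-1/2}. \tag{2}$$

If $V$ is known, take $U=V$. Otherwise $U$ is supplied by Section 4.

Put $y=U^{-1/2}Y$ and $\tilde x_k=U^{-1/2}x_k$. Following the randomised splitting of [17], draw $g\sim\mathcal N(0,I)$ and form

$$y'=y+Jg,\qquad y''=y-g/J .$$

Screen the columns $\tilde x_k$ with the response $y'/(2J)$, obtaining $T$.

Let $\delta^2=8J/N$. For each $j$, start from $T_j=T\setminus\{j\}$ and repeat the following, with $a_j=P_{T_j}^\perp\tilde x_j$.

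1. If $\|a_j\|<2^{-J}\|\tilde x_j\|$, declare $j$ *non-estimable* and finish.
2. If some $k\ne j$ satisfies $|\langle a_j,\tilde x_k\rangle|>\delta\,\|a_j\|\,\|P^\perp_{T_j\cup\{j\}}\tilde x_k\|$, add the smallest such $k$ to $T_j$ and return to 1.
3. Otherwise declare $j$ *estimable*, put $\hat\omega_j=\|a_j\|$ and $z_j=\langle a_j,y''\rangle/\hat\omega_j$, and finish.

This is a greedy version of the nodewise regression used for debiasing [18, 19].

We set $\hat\beta_j=z_j/\hat\omega_j$ if $j$ is estimable and $|z_j|>\sqrt{2\log p}$, and $\hat\beta_j=0$ otherwise. The confidence interval of level $1-\alpha$ has endpoints $(z_j\pm\Phi^{-1}(1-\alpha/2))/\hat\omega_j$. For non-estimable $j$ it is the whole line.

Screening makes $O(pJ)$ doublings and at most $p+J$ draws. Each testing loop has at most $p$ steps. The number of real arithmetic and sampling operations is therefore polynomial in $n$, $p$ and $\log A$, with a degree independent of $s$ and $r$.

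## 3 Sign consistency

**Definition 1.** A method is *sign consistent* along a sequence of models if $\Pr(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\to1$. The probability includes the randomness of the effects and of the method.

We begin with a standard bound for the noise.

**Lemma 1.** *Let $\xi\sim\mathcal N(0,R)$ with $R\preceq I$. For each nonempty word $H$ over an alphabet of $2p+1$ letters, let $F_H$ be a fixed matrix with $0\preceq F_H\preceq I$ and trace at most the length $|H|$. Then*

$$\mathrm E\sup_H\big(\xi^{\mathsf T}F_H\xi-12J|H|\big)_+\le4 .$$

*Proof.* Since $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$, we have $\mathrm E\exp(\xi^{\mathsf T}F_H\xi/4)\le2^{|H|/2}$. By $x_+\le\mathrm e^x$, one quarter of the left side is at most $\sum_{i\ge1}((2p+1)\sqrt2\,\mathrm e^{-3J})^i\le1$. ∎

Screening can miss a relevant variable when its score is cancelled by the other variables. For given weights, cancellation confines $\beta_j$ to a short interval, which is unlikely under (A1). The weights, however, depend on $\beta_j$. The next lemma shows that a stage reveals little about $\beta_j$ unless $\rho_j$ is appreciable. In that case step (c) raises the quota of $j$, which can happen only a few times.

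**Lemma 2.** *Let $y=y_0+bx_j$, and fix the state at the start of step (b) of stage $t$, with $j\in O_t$. Let $\pi_b(o)$ be the probability of a complete sequence $o$ of draws in this step. For every bounded interval $\mathcal I$ and $0<\rho\le1$,*

$$\sum_{o:\ \rho_j(o)\le\rho}\ \sup_{b\in\mathcal I}\pi_b(o)\le1+|\mathcal I|\,\frac{\sqrt{\rho\,\ell_j^\circ}}{\eta_t}.$$

*Proof.* Modify step (b) by forbidding any selection that would make $\ell_j<(1-\rho)\ell_j^\circ$, and renormalising each draw. The allowed options depend on the earlier draws but not on $b$. Stopping is always allowed. The modified probabilities satisfy $\tilde\pi_b(o)\ge\pi_b(o)$ for every $o$ in the sum.

Each score is affine in $b$. Its slope is $\gamma=\pm\langle v_k,x_j\rangle/\eta_t$ for a selection, and $\gamma=0$ for stopping. By (Q1), a selection lowers $\ell_j$ by $\eta_t^2\gamma^2$. Thus $\sum\gamma^2\le\rho\ell_j^\circ/\eta_t^2$ along every modified sequence.

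The derivative $\partial_b\log\tilde\pi_b(o)$ is the sum, over the draws, of $\gamma$ minus its conditional mean. These are martingale differences, so the second moment of the derivative is at most $\rho\ell_j^\circ/\eta_t^2$. The Cauchy–Schwarz inequality gives

$$\sum_o|\partial_b\tilde\pi_b(o)|\le\sqrt{\rho\ell_j^\circ}/\eta_t .$$

Fix $b_0\in\mathcal I$. Then $\sup_{\mathcal I}\tilde\pi_b(o)\le\tilde\pi_{b_0}(o)+\int_{\mathcal I}|\partial_b\tilde\pi_b(o)|\,db$, and summing over $o$ proves the claim. ∎

The left side in Lemma 2 is a Shtarkov sum [20].

In the next two lemmas the screening input is $y=X\beta+\xi$. Here $\beta$ satisfies the density bound in (A1) and $\|\beta\|_\infty\le A$. The noise $\xi\sim\mathcal N(0,R)$ is independent of $\beta$, with $R\preceq I$. Rescaling columns does not affect the density bound.

Call a run *regular* if every selected pair has score at least $\tau/2$, and all scores are at most $2\tau$ at every stop. One draw violates this with probability at most $2p\,\mathrm e^{-\tau/2}+\mathrm e^{-\tau}$. Consequently

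$$\Pr(\text{the run is not regular})\le3p(p+J)\,\mathrm e^{-12J}\le4^{-J}. \tag{3}$$

Let $Q_t$ and $\ell_{j,t}$ denote the values at the end of stage $t$.

**Lemma 3.** *For $j\in S^0$ and $1\le t\le J$,*

$$\mathrm E\Big[\mathbf 1_{\rm regular}\,|\beta_j|\sqrt{\ell_{j,t}}/\eta_t\Big]\le1+4\mathrm e\,\tau\phi K^r .$$

*Proof.* If $j\notin O_t$, then $\ell_{j,t}\le A^{-2}$ by (Q1) and (Q2), and the quantity is at most one.

Condition on $\xi$ and the other effects, so that $y=y_0+bx_j$ with $b=\beta_j$. A *history* $H=(o_1,\dots,o_t)$ lists the draws in the first $t$ stages. It determines all weights and quotas up to that time, without reference to $b$. Let $\mathcal H$ be the set of histories with $j\in O_t$ and $\ell_{j,t}>0$.

Put $\mathcal I_0=[-A,A]$. For $i\ge1$, let $\mathcal I_i$ be the set of $b$ for which both scores of $j$ are at most $2\tau$ at the end of stage $i$. This is an interval of length $4\tau\eta_i/\sqrt{\ell_{j,i}}$, determined by $o_1,\dots,o_i$. In a regular run, $b$ belongs to all these intervals. The remaining part of the expectation is therefore at most

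$$\sum_{H\in\mathcal H}\frac{\sqrt{\ell_{j,t}}}{\eta_t}\int_{\mathcal I_0\cap\dots\cap\mathcal I_t}|b|f_j(b)\prod_{i=1}^t\pi_b(o_i)\,db\ \le\ 4\tau\phi\sum_{H\in\mathcal H}\prod_{i=1}^t\sup_{b\in\mathcal I_{i-1}}\pi_b(o_i). \tag{4}$$

Each $\pi_b(o_i)$ is conditional on the preceding history.

Call a stage *informative* if $\rho_j>K^{-2}$. Such a stage multiplies $h_j$ by more than $p^{1/r}$. After step (a) of stage $t$ we have $h_j\le d_j\ell_j^\circ\le1$, whereas initially $h_j=1/p$. Thus fewer than $r$ of the first $t-1$ stages are informative, and at most $r$ of all $t$ stages.

At stage $i$ we have $|\mathcal I_{i-1}|\sqrt{\ell_j^\circ}/\eta_i\le8\tau$. For $i>1$ this follows from $\ell_j^\circ\le\ell_{j,i-1}$, and for $i=1$ from $\eta_1\ge A$. By Lemma 2, the sum of the suprema over informative outcomes is at most $1+8\tau$. Over the other outcomes it is at most $1+8\tau/K\le1+1/J$.

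Fix the set of informative stages and sum successively over $o_t,\dots,o_1$. The last sum in (4) is then at most

$$(1+1/J)^J\sum_{i=0}^{r}\binom Ji(1+8\tau)^i\le\mathrm e\,(1+J+8\tau J)^r\le\mathrm eK^r. \qquad ∎$$

**Lemma 4.** *The screened set satisfies*

$$\mathrm E\sum_j|\beta_j|\,\|P_T^\perp x_j\|\le\frac{CL}{K^3},\qquad \mathrm E\|P_T^\perp X\beta\|^2\le\frac{CL}{K^2},\qquad \mathrm E|T|\le\frac{CM}{K}.$$

*Proof.* All three quantities are bounded by $4^J$. By (3), irregular runs contribute at most one to each expectation, so we consider regular runs.

Put $\mu=X\beta$ and $E_t=\mu^{\mathsf T}Q_t\mu$. Let

$$W_0=1,\qquad W_t=\sum_j|\beta_j|\sqrt{\ell_{j,t}}/\eta_t,\qquad W=\sum_{t=0}^JW_t.$$

Lemma 3 gives $\mathrm E[\mathbf 1_{\rm regular}W]\le C\phi sK^{r+1}\le CL/K^3$.

*Number of selections.* Let $\kappa$ be the total number of selections. By (Q1), the matrices $vv^{\mathsf T}$ removed from $Q$ by the selections have sum at most $I$ and total trace at most $\kappa$. Conditionally on $\beta$, apply Lemma 1 to this sum and to $Q\mu\mu^{\mathsf T}Q/(\mu^{\mathsf T}Q\mu)$, with $0/0=0$. Both are indexed by the word of draws. We obtain $\Xi\ge0$ with $\mathrm E\,\Xi\le8$ such that

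$$\sum_{\rm selections}\langle v,\xi\rangle^2\le\chi,\qquad|\mu^{\mathsf T}Q_t\xi|\le\sqrt{E_t\chi},\qquad\text{where }\chi=12J(\kappa+J)+\Xi .$$

At a regular stop, $|x_j^{\mathsf T}Q_ty|\le2\tau\eta_t\sqrt{\ell_{j,t}}$ for all $j$. Hence

$$E_t=\mu^{\mathsf T}Q_ty-\mu^{\mathsf T}Q_t\xi\le2\tau\eta_t^2W_t+\sqrt{E_t\chi},$$

which implies

$$E_t\le4\tau\eta_t^2W_t+\chi. \tag{5}$$

This also holds for $t=0$, because $\|\mu\|\le pA\le\eta_0$.

A selection in stage $t$ satisfies $\tau^2/4\le2\langle v,\mu\rangle^2/\eta_t^2+2\langle v,\xi\rangle^2$. Within that stage, the terms $\langle v,\mu\rangle^2$ sum to at most $E_{t-1}$. Summing over all selections and using (5),

$$\kappa\tau^2/4\le2\sum_{t=1}^JE_{t-1}/\eta_t^2+2\chi\le32\tau W+5\chi .$$

Substituting $\tau=24J$ gives $\kappa\le10W+\Xi$.

*Total quota.* For $k\in O_t$, we have $h_k\rho_k\le d_k(\ell_k^\circ-\ell_{k,t})$, with $d_k$ taken after step (a). The difference in brackets is the sum of $\langle v,x_k\rangle^2$ over the selections in the stage. Columns selected earlier contribute zero to later terms. By (Q2), each selection therefore contributes at most one to $\sum_{k\in O_t}h_k\rho_k$. Thus at the end

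$$\sum_kh_k\le1+B\kappa .$$

Moreover, $d_k\ell_k\le2h_k$ for all finite weights throughout the stages. Indeed, $d_k\ell_k$ can increase only when $d_k$ is doubled, and just before that it is below $h_k$.

*Rounding.* By (Q3), $Q$ is a martingale during the rounding, and its final value is $P_T^\perp$. Conditionally on the run up to the end of stage $J$,

$$\mathrm EP_T^\perp=Q_J,\qquad\mathrm E|T|=\kappa+\sum_{k:d_k<\infty}d_k\ell_{k,J}\le\kappa+2(1+B\kappa).$$

Since $\eta_J=1$, Jensen's inequality bounds the conditional mean of the first quantity by $W_J$. The conditional mean of the second is $E_J\le4\tau W+\chi$. The bounds on $W$ and $\kappa$ now give all three claims. ∎

We return to the LMM and the full method.

**Theorem 1.** *Assume (A1), (A2) and (2). For all $X$, $Z$ and $S^0$, the statistics of the estimable variables satisfy*

$$z_j=\hat\omega_j\beta_j+g_j+\Delta_j,\qquad\mathrm E\max_j|\Delta_j|\le CJ^{-3/2},$$

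*where each $g_j$ is standard normal conditionally on $(\beta,T)$. With probability at least $1-C/K$, every $j$ with $\omega_j\ge\|x_j\|_V/A$ is estimable and has $\hat\omega_j\ge(1-\epsilon)\omega_j$.*

*Proof.* The noise $\xi$ in $y$ has covariance $R$ with $\|R-I\|_{\rm op}\le\epsilon\le1/2$. The input $y'/(2J)$ thus meets the conditions of Lemma 4. Undoing the rescaling,

$$\mathrm E\sum_k|\beta_k|\,\|P_T^\perp\tilde x_k\|\le CJL/K^3,\qquad\mathrm E|T|\le CM/K. \tag{6}$$

Put $\xi'=\xi+Jg$ and $\xi''=\xi-g/J$. The unit vector $\bar a_j=a_j/\|a_j\|$ is determined by $(T,j)$, and

$$z_j=\hat\omega_j\beta_j+\sum_{k\ne j}\beta_k\langle\bar a_j,\tilde x_k\rangle+\langle\bar a_j,\xi''\rangle .$$

Since $T\subseteq T_j\cup\{j\}$, the stopping rule gives $|\langle\bar a_j,\tilde x_k\rangle|\le\delta\|P_T^\perp\tilde x_k\|$ for $k\ne j$. By (6) and $\delta\le\sqrt{8J}/L$, the middle term has expected maximum absolute value at most $CJ^{3/2}/K^3\le CJ^{-3/2}$.

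For the last term, Gaussian regression gives

$$\xi''=(R-I)(R+J^2I)^{-1/2}\xi^*+\zeta,\qquad \xi^*=(R+J^2I)^{-1/2}\xi'\sim\mathcal N(0,I),$$

with $\zeta$ independent of $(\beta,\xi',T)$. The contribution of $\xi^*$ is its inner product with a vector of length at most $\epsilon/J$, determined by $(T,j)$. Apply Lemma 1 to the word that lists $T$ and then $j$. The expected maximum square of this contribution is at most

$$(\epsilon/J)^2\big(12J(\mathrm E|T|+1)+4\big)\le CJ^{-3}.$$

The covariance of $\zeta$ is $R+J^{-2}I-(R-I)^2(R+J^2I)^{-1}$, which is within $CJ^{-2}$ of $I$ in operator norm. Let $g_j$ be $\langle\bar a_j,\zeta\rangle$ divided by its conditional standard deviation. Standardising changes it by at most $CJ^{-2}|g_j|$, and $\mathrm E\max_j|g_j|\le C\sqrt J$. This proves the first claim.

Now consider the addition of $k$ to $T_j$. Write $a=\langle\bar a_j,\tilde x_k\rangle$ and $c=\|P^\perp_{T_j\cup\{j\}}\tilde x_k\|$. The addition multiplies $\|a_j\|^2$ by

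$$\frac{c^2}{a^2+c^2}<\frac1{1+\delta^2}\le2^{-8J/N}.$$

There are therefore at most $N/4+1$ additions. By (6), $|T|\le N/2$ with probability at least $1-C/K$. On this event $|T_j|\le N$ throughout, so $\|a_j\|\ge\sqrt{1-\epsilon}\,\omega_j$.

Also $\|\tilde x_j\|\le\sqrt{1+\epsilon}\,\|x_j\|_V$. If $\omega_j\ge\|x_j\|_V/A$, then $\|a_j\|/\|\tilde x_j\|\ge1/(\sqrt3A)\ge2^{-J}$, and $j$ is estimable. ∎

**Theorem 2.** *Consider any sequence of models with $p\to\infty$ that satisfies (A1), (A2) and (2).*

1. *The probability of selecting any variable outside $S^0$ tends to zero.*
2. *The confidence intervals have coverage at least $1-\alpha-o(1)$, uniformly in $j$.*
3. *If (1) holds in probability, the method is sign consistent.*

*Proof.* Put $\lambda=\sqrt{2\log p}$. By Theorem 1, $\max_j|\Delta_j|\le1/\lambda$ with probability at least $1-C/J$. This gives the second claim. It also bounds the probability of a false selection by

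$$2p\,\big(1-\Phi(\lambda-1/\lambda)\big)+C/J\le\frac{2\mathrm e}{\lambda-1/\lambda}+C/J\to0 .$$

Under (1), there are numbers $c_p\to\infty$ such that, with probability tending to one, $|\beta_j|\omega_j\ge\lambda+\sqrt{2\log s}+c_p$ for all $j\in S^0$. By (A2), these variables satisfy $\omega_j\ge\|x_j\|_V/A$, so the last claim of Theorem 1 applies to them.

With probability at least $1-2\mathrm e^{-c_p^2/8}$, their noise terms all satisfy $|g_j|\le\sqrt{2\log s}+c_p/2$. Since $\epsilon\lambda\to0$, we obtain $\operatorname{sign}(\beta_j)z_j>\lambda$ for all $j\in S^0$ with probability tending to one. ∎

## 4 Selection of weights

Choosing the ridge weights of the random effects amounts to choosing $U$. A grid search is exponential in the number of variance components [1]. We avoid it by a randomised iteration of MINQUE [21].

Suppose that $V$ belongs to a known $m$-dimensional linear space $\mathcal L$ of symmetric matrices. This covers independent variance components as well as unstructured covariance blocks. Suppose also that we know $U_0\in\mathcal L$ with $V\preceq U_0\preceq A^2V$.

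Let the *replication number* $\nu$ be the largest number such that

$$\|U^{-1/2}GU^{-1/2}\|_F^2\ge\nu\,\|U^{-1/2}GU^{-1/2}\|_{\rm op}^2$$

for all $G\in\mathcal L$ and all $U$ on the segment from $V$ to $U_0$. It does not involve $X$. If $\mathcal L$ is spanned by the projections onto the strata of a balanced design, $\nu$ is the smallest dimension of a stratum.

Put $i^*=\lceil\log_2(4A^2\sqrt M)\rceil$ and $\varsigma=i^*J\sqrt{mM}$. For $i=0,\dots,i^*-1$, do the following.

1. Screen the design $U_i^{-1/2}X$ with the response $U_i^{-1/2}Y/2$. Form the residual $e_i=P_T^\perp U_i^{-1/2}Y$.
2. Let $\Pi_i$ be the Frobenius-orthogonal projection onto $\mathcal L_i=U_i^{-1/2}\mathcal LU_i^{-1/2}$. Draw a standard Gaussian element $\Gamma_i$ of $\mathcal L_i$.
3. Set
$$U_{i+1}=\tfrac12U_i+\tfrac12U_i^{1/2}\big[\Pi_i(e_ie_i^{\mathsf T})+\varsigma\Gamma_i\big]U_i^{1/2}. \tag{7}$$

If an iterate is not positive definite, the procedure reports failure. Otherwise we use $U=U_{i^*}$ in Section 2.2. The purpose of $\Gamma_i$ is to hide the dependence of the weights on the data. The running time is polynomial in $n,p,m,\log A$ and $\log M$.

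**Theorem 3.** *Assume (A1), (A2) and*

$$\sqrt\nu\ge mM(i^*J)^2. \tag{8}$$

*Then all conclusions of Theorem 2 hold with $U=U_{i^*}$, where $\omega_j$ is still defined by the true $V$.*

*Proof.* Define an *ideal* sequence by replacing $\Pi_i(e_ie_i^{\mathsf T})$ in (7) with $R_i=U_i^{-1/2}VU_i^{-1/2}$. This sequence is independent of $(\beta,Y)$. We show that it is accurate, and then that the actual sequence has nearly the same joint law with the data.

*Accuracy.* Put $\bar U_i=V+2^{-i}(U_0-V)$, and let $\delta_i=\|\bar U_i^{-1/2}U_i\bar U_i^{-1/2}-I\|_{\rm op}$. Call $U_i$ *good* if $\delta_i\le1/2$. Comparing a good $U_i$ with $\bar U_i$ gives

$$R_i\preceq2I,\qquad\|G\|_{\rm op}\le3\|G\|_F/\sqrt\nu\quad\text{for }G\in\mathcal L_i. \tag{9}$$

In the ideal sequence,

$$U_{i+1}-\bar U_{i+1}=\tfrac12(U_i-\bar U_i)+\tfrac\varsigma2U_i^{1/2}\Gamma_iU_i^{1/2},\qquad \bar U_{i+1}\succeq\tfrac12\bar U_i .$$

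Thus $\delta_{i+1}\le\delta_i+5\varsigma\|\Gamma_i\|_F/\sqrt\nu$ while $U_i$ is good. By (8), the sum of these increments has mean at most $5i^*\varsigma\sqrt{m/\nu}\le5\epsilon/J$.

With probability at least $1-20/J$, all $\delta_i$ are therefore at most $\epsilon/4$. Since $V\preceq\bar U_{i^*}\preceq(1+\epsilon/4)V$, the last ideal iterate then satisfies (2).

*One actual step.* Fix a deterministic good $U_i$. Let $\xi$ and $\mu$ be the whitened noise and signal, and write $e_i=\xi+w$ with $w=P_T^\perp\mu-P_T\xi$. Lemmas 4 and 1 give

$$\mathrm E\|w\|^2\le CL/K^2+CJ(\mathrm E|T|+1)\le CM .$$

Let $G_1,\dots,G_m$ be an orthonormal basis of $\mathcal L_i$. Since $R_i\in\mathcal L_i$, (9) gives

$$\mathrm E\|\Pi_i(\xi\xi^{\mathsf T})-R_i\|_F^2=\sum_k\operatorname{Var}(\xi^{\mathsf T}G_k\xi)\le8m,$$

$$\mathrm E\|\Pi_i(\xi w^{\mathsf T}+w\xi^{\mathsf T})\|_F\le2\Big(\mathrm E\|w\|^2\sum_k\mathrm E\|G_k\xi\|^2\Big)^{1/2}\le C\sqrt{mM},$$

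$$\mathrm E\|\Pi_i(ww^{\mathsf T})\|_F\le3\,\mathrm E\|w\|^2/\sqrt\nu\le C .$$

Two Gaussian laws with covariance $\varsigma^2I$ have total variation distance at most the distance between their means divided by $\varsigma$. The actual and ideal transitions from $U_i$ thus differ, on average over the data, by at most $C/(i^*J)$.

*Coupling.* Couple the two sequences step by step, conditionally on $(\beta,Y)$. The probability that they separate is at most the probability of a bad ideal iterate, plus the sum of the expected transition distances at good ideal iterates. Ideal iterates are independent of the data, so the preceding bound applies to each of them. The total is at most $C/J$.

Hence, with probability at least $1-C/J$, the actual $U_{i^*}$ coincides with a matrix that is independent of the data and satisfies (2). We apply Theorem 2 conditionally on that matrix. Its bounds are uniform over all matrices satisfying (2). ∎

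For $A,\bar s\le p^{O(1)}$ and $r=\lceil\sqrt{\log p}\,\rceil$, condition (8) reads $\nu\ge m^2\bar s^2p^{o(1)}$.

## 5 Comparison with other methods

### 5.1 Sharpness of the threshold

The lower bound for orthogonal designs is known for deterministic effects [11]. We check that (A1) does not lower it.

**Proposition 1.** *Let $X^{\mathsf T}V^{-1}X=I$, so that all $\omega_j=1$. Let $s\le p/2$ and $\lambda_*=\sqrt{2\log p}+\sqrt{2\log s}$. Fix $0<c<1/2$, and let the nonzero effects be independent and uniform on $[(1-2c)\lambda_*,(1-c)\lambda_*]$. For every method, even one that knows $V$ and $s$, there are supports for which the probability of exact selection tends to zero as $p\to\infty$.*

*Proof.* Choose $S^0$ uniformly among sets of size $s$. The statistic $X^{\mathsf T}V^{-1}Y\sim\mathcal N(\beta,I)$ is sufficient. The likelihood ratio of a relevant coordinate to an irrelevant one is increasing, so the best rule selects the $s$ largest coordinates.

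The largest irrelevant coordinate is $\sqrt{2\log p}+o_{\rm P}(1)$. The smallest relevant one is at most

$$(1-c)\lambda_*-\sqrt{2\log s}+O_{\rm P}(1)=\sqrt{2\log p}-c\lambda_*+O_{\rm P}(1).$$

The best rule therefore fails with probability tending to one. ∎

These effects satisfy (A1) with $\phi=1/c$. The proposition shows sharpness over the class of all designs. It does not assert that (1) is necessary for each individual design.

### 5.2 Discussion

The usual guarantees for the LASSO and for greedy selection deteriorate polynomially with a restricted condition number. The rescaled LASSO [22] avoids this for certain structured covariance matrices. In Theorem 2 the variance inflation factors $\|x_j\|_V^2/\omega_j^2$ may be arbitrary powers of $p$, and no structure is assumed. The result of [9] also allows arbitrary designs, but gives mean squared prediction error of order $n^{-1/2}$ on random supports, rather than a selection threshold or confidence intervals.

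Debiased estimators for linear models [18, 19] and for LMMs [5] require roughly $s^2\ll n$, together with eigenvalue or compatibility conditions. Our sparsity requirement has the same form. If $A\le n^{O(1)}$ and $p\le n^c$, take $r=\lceil2c\rceil$. Then $N\log p=o(n)$ whenever $\bar s\le\sqrt n/(\log n)^{c'}$, for a constant $c'$ depending on $c$. Meinshausen's group bound [23] needs no design assumption for validity, but is conservative. Theorem 1 gives a normal approximation and bounds the length of the intervals.

Some assumption such as (A1) is needed for screening. For arbitrary fixed coefficients, finding a well-fitting set of $s\,2^{(\log p)^{1-c}}$ columns is impossible in polynomial time for any fixed $c>0$, unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\operatorname{polylog}n})$ [6].

## 6 High-dimensional matrix $Z$ ($q>n$)

None of the preceding results restricts $q$, and no reduction of the dimension of $Z$ is needed. For example, let $\mathcal L$ be spanned by $I$ and $ZZ^{\mathsf T}$. Suppose the eigenvalues of $ZZ^{\mathsf T}$ are bounded and their empirical variance is bounded away from zero. Then $\|aI+bZZ^{\mathsf T}\|_F^2$ is of order $n(a^2+b^2)$, while the squared operator norm is $O(a^2+b^2)$. Thus $\nu$ is of order $n$ whenever $V$ and $U_0$ have bounded condition numbers.

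For Gaussian regressors the signal condition can be made explicit.

**Proposition 2.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with any positive definite $\Sigma$. If $p\to\infty$ and $N\log p=o(\operatorname{tr}V^{-1}/\|V^{-1}\|_{\rm op})$, then with probability tending to one*

$$\omega_j^2\ge(1-o(1))\,\frac{\operatorname{tr}V^{-1}}{(\Sigma^{-1})_{jj}}\qquad\text{for all }j .$$

*Proof.* Given the other columns, $x_j$ is normal with covariance $I/(\Sigma^{-1})_{jj}$. Fix a set $F$ of at most $N$ other columns. The squared distance to their span is $x_j^{\mathsf T}Gx_j$, where $G=V^{-1/2}P_F^\perp V^{-1/2}$ and $P_F$ refers to the whitened columns. We have

$$\operatorname{tr}G\ge\operatorname{tr}V^{-1}-N\|V^{-1}\|_{\rm op},\qquad\|G\|_F^2\le\|V^{-1}\|_{\rm op}\operatorname{tr}V^{-1}.$$

By Anderson's inequality, the lower tail is largest when the conditional mean is zero. For standard normal $g$, the probability that $g^{\mathsf T}Gg<\operatorname{tr}G-2\|G\|_F\sqrt x$ is at most $\mathrm e^{-x}$ [24]. Take $x=(N+2)\log p$ and sum over the at most $p^{N+1}$ pairs $(j,F)$. ∎

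We may apply Theorem 3 conditionally on $X$, with $\beta$ independent of $X$. Under its assumptions and those of Proposition 2, the method is sign consistent if, for a fixed $c>0$,

$$|\beta_j|\ge(1+c)\big(\sqrt{2\log p}+\sqrt{2\log s}\big)\sqrt{\frac{(\Sigma^{-1})_{jj}}{\operatorname{tr}V^{-1}}}\qquad\text{for all }j\in S^0 .$$

The method knows neither $\Sigma$ nor $V$. The matrix $\Sigma$ need not be well conditioned, and its inverse need not be sparse.

## 7 Conclusion

Section 3 shows that slightly random effects remove the need for an irrepresentable or restricted eigenvalue condition. A polynomial-time method then selects the fixed effects at the threshold of the orthogonal case, measured in the standard errors $1/\omega_j$, and its confidence intervals are asymptotically valid for every design. Sections 4 and 6 extend this to unknown variance components, including models with $q>n$.

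The method is a sequence of convex quadratic problems with randomised updates, rather than one convex program. Its constants are large, and we make no claim about its performance at practical sample sizes. The guarantee involves models with about $s^2$ regressors. We do not know whether the same selection threshold can be reached in polynomial time with $N$ nearly linear in $s$.

## References

1. Jakubík, J.: Convex method for selection of fixed effects in high-dimensional linear mixed models. arXiv preprint (2018)
2. Schelldorfer, J., Bühlmann, P., van de Geer, S.: Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. Scand. J. Stat. 38 (2011)
3. Zhao, P., Yu, B.: On model selection consistency of Lasso. J. Mach. Learn. Res. 7 (2006)
4. Fan, Y., Li, R.: Variable selection in linear mixed effects models. Ann. Stat. 40 (2012)
5. Li, S., Cai, T.T., Li, H.: Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. arXiv:1907.06116
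6. Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. COLT (2015), arXiv:1412.4832
7. Zhang, Y., Wainwright, M.J., Jordan, M.I.: Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT (2014), arXiv:1402.1918
8. Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588
9. Chandrasekaran, G., Meka, R., Stavropoulos, K.: Sparse linear regression is easy on random supports. arXiv:2511.06211
10. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms. J. ACM 51 (2004)
11. Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B.: Variable selection with Hamming loss. Ann. Stat. 46 (2018)
12. Tipping, M.E.: Sparse Bayesian learning and the relevance vector machine. J. Mach. Learn. Res. 1 (2001)
13. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65 (2002)
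14. McSherry, F., Talwar, K.: Mechanism design via differential privacy. FOCS (2007)
15. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42 (1995)
16. Dereziński, M., Khanna, R., Mahoney, M.W.: Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS (2020)
17. Rasines, D.G., Young, G.A.: Splitting strategies for post-selection inference. Biometrika 110 (2023)
18. Zhang, C.-H., Zhang, S.S.: Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76 (2014)
19. van de Geer, S., Bühlmann, P., Ritov, Y., Dezeure, R.: On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Stat. 42 (2014)
20. Shtarkov, Y.M.: Universal sequential coding of single messages. Probl. Inf. Transm. 23 (1987)
21. Rao, C.R.: Estimation of variance and covariance components—MINQUE theory. J. Multivar. Anal. 1 (1971)
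22. Kelner, J., Koehler, F., Meka, R., Rohatgi, D.: Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409
23. Meinshausen, N.: Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. J. R. Stat. Soc. B 77 (2015)
24. Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Stat. 28 (2000)
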